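# EQUILIBRIUM DIVERSITY GAINS CAN APPROXIMATE ANY CONTINUOUS CURVE BETWEEN 0 AND 4ε(1−ε): SHARP LIMITS FOR ANCHORED USER–CREATOR RECOMMENDER SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a recent model of anchored users and creators, ε-greedy recommendation can give more long-run diversity at an intermediate exploration rate than at either extreme. We determine how large this improvement can be and how it can depend on the rate. At every equilibrium, the gain over uniform recommendation is at most $4\varepsilon(1-\varepsilon)$, whatever the population, dimension and response strengths. Conversely, every continuous curve between zero and this parabola is a uniform limit of gain curves of eight-dimensional systems that have a globally attracting equilibrium at every rate. Such systems can have exponentially many diversity peaks of nearly maximal height, and it is NP-hard to distinguish a best gain near one from a best gain near zero. The examples use unresponsive users and creators with unequal response strengths. Away from finitely many rates, they tolerate inertia and weak user response, and they tolerate strong user response at a reduced diversity scale.

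## 1 INTRODUCTION

A platform that changes its exploration rate changes the audience of every creator. Creators respond to their new audiences, and users respond to the resulting content. The diversity that users eventually receive is therefore an equilibrium quantity, and tuning the rate requires some knowledge of how that quantity varies.

Anonymous (2027) studies this dependence for users and creators who remain attached to fixed anchors. Under a score-gap condition, the system has a globally attracting equilibrium near uniform recommendation. If the derivative of equilibrium recommendation diversity (RD) is negative there, some intermediate rate outperforms both uniform recommendation and nearly pure exploitation. The theorem gives neither the size of the best improvement nor its location. The accompanying experiments estimate both on a grid of 13 rates.

One might expect convergence to be the main obstacle to a stronger theory, since the guarantee covers only rates within $10^{-6}$ of uniform in those experiments. We therefore ask: if the system converges to a unique equilibrium at every rate, what can be said about its diversity curve?

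We first prove that no equilibrium improves on uniform recommendation by more than $4\varepsilon(1-\varepsilon)$. This is immediate for a fixed catalog, but adaptation can multiply the gain in a given system many times over. The proof shows that feedback between users and creators never lifts the gain above the worst case for a fixed catalog.

We then show that this bound is the only restriction on continuous limits of improvement curves. Our construction makes the dynamics evaluate a threshold circuit whose input is the exploration rate and whose output determines RD. It yields arbitrary curves under the parabola, exponentially many peaks, and NP-hardness of finding a useful rate. These examples converge in finitely many rounds at every rate and satisfy all hypotheses of the intermediate-improvement theorem. They are worst-case constructions with unresponsive users and heterogeneous creators, and we make no claim that fitted representations resemble them.

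## 2 Related Work

The model, the decomposition of RD and the derivative at uniform recommendation are due to Anonymous (2027), the closest earlier work. Its general upper bounds are $\mathrm{RD}\le1$ and $\mathrm{RD}\le4\varepsilon(N-1)/N$ for $N$ creators. Neither compares an equilibrium with the uniform one. The model builds on the anchored averaging of Friedkin & Johnsen (1990) and the two-sided dynamics of Lin et al. (2024) and Schüepp et al. (2026). In games among strategic creators, Hron et al. (2023) and Yao et al. (2024) study how exploration affects specialization and production. To our knowledge, none of these works characterizes the attainable diversity curves.

Influence dynamics are known to support computation. Chazelle (2012) shows this for influence systems, and Chistikov et al. (2020) simulate circuits to prove that deciding convergence of opinion diffusion is PSPACE-complete. We borrow the strategy of simulating gates. In our examples, however, convergence is guaranteed and each equilibrium is easy to compute. The difficulty lies in choosing one scalar policy parameter.

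Our questions have precedents in other models. Debreu (1974) shows that aggregate excess demand is essentially unrestricted, Chen et al. (2021) design generalization curves with prescribed peaks, and Gärtner et al. (2012) construct exponentially long regularization paths. To keep the dimension fixed, we use the classical fact that any two points on the four-dimensional moment curve can be exposed by a linear functional (Gale, 1963).

## 3 The Anchored Recommendation Framework

We recall the model of Anonymous (2027). There are $M$ users and $N\ge2$ creators, with states $\mathbf u_j,\mathbf c_i$ and anchors $\mathbf a_j,\mathbf b_i$ in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. User $j$ selects the creator $h_j$ that maximizes $\mathbf u_j^\top\mathbf c_i$, with ties going to the smallest index. The list $(h_j)$ is the *assignment*. At rate $\varepsilon\in(0,1]$, the exposure fractions, mean recommendations and audience means are

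$$p_{ij}=(1-\varepsilon)\mathbf 1\{i=h_j\}+\frac{\varepsilon}{N},\qquad \boldsymbol\mu_j=\sum_ip_{ij}\mathbf c_i,\qquad \mathbf m_i=\frac{\sum_jp_{ij}\mathbf u_j}{\sum_jp_{ij}}.$$

All agents update simultaneously:

$$\begin{aligned}
\mathbf u_j(t+1)&=(1-\kappa_j-\eta_j)\mathbf u_j(t)+\kappa_j\mathbf a_j+\eta_j\boldsymbol\mu_j(t),\\
\mathbf c_i(t+1)&=(1-\lambda_i-\xi_i)\mathbf c_i(t)+\lambda_i\mathbf b_i+\xi_i\mathbf m_i(t).
\end{aligned}\tag{1}$$

The weights are nonnegative, and $\kappa_j,\lambda_i>0$. We describe each agent by its *speed*, $\kappa_j+\eta_j$ or $\lambda_i+\xi_i$, and its *response fraction*,

$$r_j=\frac{\eta_j}{\kappa_j+\eta_j}\in[0,1)\qquad\text{or}\qquad s_i=\frac{\xi_i}{\lambda_i+\xi_i}\in[0,1).$$

A *system* consists of the anchors and weights, which do not depend on $\varepsilon$.

Recommendation diversity at a state $\mathbf z$ is

$$\mathrm{RD}(\mathbf z,\varepsilon)=\frac1M\sum_{j,i}p_{ij}\|\mathbf c_i-\boldsymbol\mu_j\|^2\in[0,1].$$

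With $\bar{\mathbf c}$ the mean creator vector, put $V_{\rm all}=N^{-1}\sum_i\|\mathbf c_i-\bar{\mathbf c}\|^2$ and $V_{\rm top}=M^{-1}\sum_j\|\mathbf c_{h_j}-\bar{\mathbf c}\|^2$.

We use three facts from Anonymous (2027, Eq. (8), Lemma B.1 and Proposition 4.2). First,

$$\mathrm{RD}(\mathbf z,\varepsilon)=\varepsilon V_{\rm all}+\varepsilon(1-\varepsilon)V_{\rm top}.\tag{2}$$

Second, (1) is a contraction when the assignment is held fixed. In particular, the equilibrium at $\varepsilon=1$ is unique. Third, suppose this equilibrium has a *positive score gap*, meaning that each user has a unique highest-scoring creator. Then the equilibrium $\mathbf z^*(\varepsilon)$ is unique near one, and its diversity $\mathrm{RD}^*(\varepsilon)$ satisfies

$$(\mathrm{RD}^*)'(1^-)=V_{\rm all}(\mathbf z^*(1))-V_{\rm top}(\mathbf z^*(1))+\frac{d}{d\varepsilon}V_{\rm all}(\mathbf z^*(\varepsilon))\Big|_{1^-}.\tag{3}$$

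We call a system *convergent* if, at every $\varepsilon\in(0,1]$, it has an equilibrium that attracts every initial state. Its *improvement curve* is

$$I(\varepsilon)=\max\{0,\ \mathrm{RD}^*(\varepsilon)-\mathrm{RD}^*(1)\}.$$

A convergent system is *regular* if its uniform equilibrium has a positive score gap and $(\mathrm{RD}^*)'(1^-)<0$. Regular systems satisfy the hypotheses of the intermediate-improvement theorem (Anonymous, 2027, Theorem 4.3).

## 4 Limits of Equilibrium Recommendation Diversity

We first bound the gain from exploration, then identify the curves that occur, and finally consider the choice of rate. Proofs are in Appendices A–C.

### 4.1 How much exploration can gain

If the states are frozen at the uniform equilibrium, (2) and $V_{\rm top}\le4$ bound the gain by $4\varepsilon(1-\varepsilon)$. This argument fails under adaptation because $V_{\rm all}$ changes with the rate. The change can dominate: one experiment of Anonymous (2027) has a dynamic gain of 0.0487 and a fixed-state gain of 0.0014. Nevertheless, the bound survives.

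**Theorem 4.1 (An envelope for every equilibrium).** *In every system and at every $\varepsilon\in(0,1]$, every equilibrium $\mathbf z$ satisfies*

$$\mathrm{RD}(\mathbf z,\varepsilon)\le\varepsilon\,\mathrm{RD}^*(1)+4\varepsilon(1-\varepsilon).\tag{4}$$

The theorem requires no uniqueness, stability or score gap, and it does not deteriorate as the anchors weaken. Its proof never uses how $h_j$ is selected, so it also holds for any other scoring rule. Under a positive score gap, it gives $(\mathrm{RD}^*)'(1^-)\ge\mathrm{RD}^*(1)-4$.

### 4.2 Which diversity curves occur

The next theorem fills the region under the parabola. It also allows a prescribed uniform diversity $1-\omega^2$.

**Theorem 4.2 (Prescribed diversity curves).** *Let $\omega\in(0,1]$, and let $f$ be continuous on $[0,1]$ with*

$$\varepsilon(1-\omega^2)\le f(\varepsilon)\le\varepsilon(1-\omega^2)+(1+\omega)^2\varepsilon(1-\varepsilon).$$

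*For every $\delta>0$, there is a regular system in dimension eight with $|\mathrm{RD}^*(\varepsilon)-f(\varepsilon)|\le\delta$ for all $\varepsilon\in(0,1]$.*

At $\omega=1$, the two theorems match.

**Corollary 4.3 (Characterization of improvement curves).** *A continuous function $f$ on $[0,1]$ is a uniform limit on $(0,1]$ of improvement curves of convergent systems if and only if*

$$0\le f(\varepsilon)\le4\varepsilon(1-\varepsilon)\qquad\text{for all }\varepsilon.$$

*Regular systems in dimension eight suffice.*

The gain bound is therefore sharp at every rate. Regularity does not imply a single peak, and it does not locate the useful rates, which can be confined to any prescribed interval. No fixed finite grid is guaranteed to detect them.

### 4.3 Finding the best rate

Theorem 4.2 leaves open whether a complicated curve requires a correspondingly large population. It also leaves open whether an algorithm that knows all the parameters could find a good rate.

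**Theorem 4.4 (Exponentially many peaks and hardness).** *Fix a rational $\delta\in(0,1/2)$. Call a rate* good *if $I(\varepsilon)\ge1-\delta$ and* poor *if $\mathrm{RD}^*(\varepsilon)\le\delta$.*

*(a) For every $n$, there is a regular system in dimension eight, with $O(n)$ creators and $O(n^2)$ users, for which some increasing sequence of $2^n$ rates alternates between good and poor. At every rate, every trajectory reaches equilibrium within $2n+3$ rounds.*

*(b) Given a regular system in dimension eight with rational parameters, it is NP-hard to distinguish the case in which some rate is good from the case in which all rates are poor. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a rational rate that is not poor whenever a good rate exists.*

Since RD lies in $[0,1]$, the gap in (b) is nearly the entire range of the metric. In these instances, $\mathrm{RD}^*(\varepsilon)$ can be computed exactly in polynomial time at any rational rate. Their derivative at uniform recommendation is within $\delta$ of $-4$, the most negative value that Theorem 4.1 allows. Even this strongest local evidence for reducing exploration is thus compatible with a best gain of at most $\delta$.

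## 5 SYSTEMS THAT COMPUTE WITH THE EXPLORATION RATE

Theorems 4.2 and 4.4 follow from one construction. Let $\tau=\varepsilon/(1-\varepsilon)\in(0,\infty]$ be the odds of exploration. A *threshold program* has $K$ gates, rational weights $w_{kl}$ for $0\le l<k\le K$, and a nonempty set $\mathcal O$ of output gates. Its bits and its value are

$$x_k(\tau)=\mathbf 1\Big\{\tau\le w_{k0}+\sum_{l=1}^{k-1}w_{kl}x_l(\tau)\Big\},\qquad
\varphi(\tau)=1-\frac1{|\mathcal O|}\sum_{k\in\mathcal O}x_k(\tau).\tag{5}$$

A rate is a *breakpoint* if some comparison in (5) is an equality. There are finitely many breakpoints.

**Theorem 5.1 (Simulation of threshold programs).** *For every threshold program and $0<\delta<\omega\le1$, there is a regular system in dimension eight, with $N=O(K/\delta)$ and $M=O(K^2/\delta)$, such that:*

1. *All speeds equal one, all $r_j=0$, and all $s_i\le\delta$.*
2. *At every rate, every trajectory reaches equilibrium within $2K+3$ rounds.*
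3. *At every rate, $\big|\mathrm{RD}^*(\varepsilon)-\varepsilon(1-\omega^2)-(1+\omega)^2\varepsilon(1-\varepsilon)\varphi(\tau)\big|\le\delta$.*
4. *$|(\mathrm{RD}^*)'(1^-)+2\omega(1+\omega)|\le\delta$.*

*For fixed rational $\delta$ and $\omega$, the system is rational and can be computed from the program in polynomial time.*

The main difficulty is that a user who selects a creator also moves that creator. Near a threshold, even a tiny feedback of this kind can produce a second equilibrium or a cycle. We remove its effect exactly. Suppose a user with vector $\mathbf v$ selects a creator precisely when that creator's audience mean satisfies $\mathbf v^\top\mathbf m\ge\|\mathbf v\|^2$. Adding any number of users from the hyperplane $\mathbf v^\top\mathbf u=\|\mathbf v\|^2$ changes $\mathbf m$ but cannot change the outcome of this test. We place both the users who evaluate a gate and the users who transmit its result on that hyperplane.

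Information then flows in one direction, including at breakpoints. Seven coordinates carry out the computation through small differences in content. The eighth does not affect scores, but separates the selected creators and supplies almost all of the diversity.

The next proposition extends the examples to responsive users and arbitrary speeds.

**Proposition 5.2 (Inertia and responsive users).** *Take the system constructed for Theorem 5.1, a compact set $J\subset(0,1]$ without breakpoints, and $\delta'>0$. There is $\nu>0$ with the following property. Let $r\in[0,1)$ and $0<\beta\le1-r$ satisfy $r\beta/(1-r)\le\nu$. Give all users response fraction $r$, give all agents arbitrary speeds in $(0,1]$, and replace the creator parameters by*

$$s_i'=\frac{\beta s_i}{1-r},\qquad \mathbf b_i'=\frac{\beta(1-s_i)}{1-s_i'}\mathbf b_i.$$

*At every $\varepsilon\in J$, the new system has a globally attracting equilibrium. Its RD, divided by $\beta^2$, is within $\delta'$ of the original $\mathrm{RD}^*(\varepsilon)$.*

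For small $r$, the choice $\beta=1-r$ nearly preserves the curve on $J$. For any $r<1$, a sufficiently small $\beta$ preserves its shape.

## 6 Conclusion

In the anchored model, the equilibrium gain from exploration is at most $4\varepsilon(1-\varepsilon)$, and every nonnegative continuous curve under this bound can be approximated. Extending the convergence guarantee to all rates would therefore not suffice to identify the best rate. That task remains NP-hard even with strong anchors, fast convergence and a favorable derivative at uniform recommendation.

Positive results on tuning need further assumptions on the geometry or the response weights. Our examples use creator response fractions that decrease geometrically along the program, and we do not know whether the same conclusions hold when all creators share one response fraction. We also do not characterize losses relative to uniform recommendation or bound the gain along periodic trajectories.

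## AI use statement

An AI model developed the results and wrote this manuscript. No numerical experiments were run, and the proofs have not been machine-checked.

## A Proof of the Envelope

*Proof of Theorem 4.1.* Write $\alpha=1-\varepsilon$ and $V=\mathrm{RD}^*(1)$. The case $\varepsilon=1$ is immediate.

Suppose $\varepsilon\le1/2$, and put $\rho=\|\bar{\mathbf c}\|$. By (2),

$$\mathrm{RD}\le\varepsilon(1-\rho^2)+\varepsilon\alpha(1+\rho)^2.$$

Because $\alpha\ge1/2$, the right side is nondecreasing in $\rho\in[0,1]$. It is therefore at most $4\varepsilon\alpha$.

Now suppose $1/2<\varepsilon<1$. Bars and $\mathbb E$ denote uniform averages over users or creators. Variances and covariances are over users.

**Comparison with the uniform equilibrium.** Mark the uniform equilibrium by a superscript $0$, and put $\mathbf o=\bar{\mathbf c}^{\,0}$ and $\boldsymbol\Delta=\bar{\mathbf u}-\bar{\mathbf u}^0$. Define

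$$\tilde{\mathbf c}_i=(1-s_i)\mathbf b_i+s_i\bar{\mathbf u}=\mathbf c_i^0+s_i\boldsymbol\Delta,\qquad
\mathbf y_j=(1-s_{h_j})\mathbf b_{h_j}+s_{h_j}\mathbf u_j\in\mathbb B,\qquad
\mathbf x_j=\mathbf c_{h_j}-\mathbf o.$$

Also set

$$\mathbf w=\bar{\mathbf y}-\mathbf o,\quad X^2=\mathbb E\|\mathbf x-\bar{\mathbf x}\|^2,\quad S^2=\mathbb E\|\mathbf y-\bar{\mathbf y}\|^2,\quad \mathbf C=\operatorname{Cov}(r,\mathbf x),\quad v=\bar r(1-\bar r),\quad\sigma=\varepsilon\bar s.$$

Since $\operatorname{Var}(r)\le v$, we have $\|\mathbf C\|^2\le vX^2$.

Let $\pi_i=M^{-1}\sum_jp_{ij}$. Multiplying the equilibrium equation $\mathbf c_i=(1-s_i)\mathbf b_i+s_i\mathbf m_i$ by $\pi_i$ gives

$$\pi_i(\mathbf c_i-\mathbf o)=\frac\varepsilon N(\tilde{\mathbf c}_i-\mathbf o)+\frac\alpha M\sum_{j:h_j=i}(\mathbf y_j-\mathbf o).\tag{6}$$

Summing over $i$ shows that $\mathbf D:=\bar{\boldsymbol\mu}-\mathbf o=\sigma\boldsymbol\Delta+\alpha\mathbf w$. Moreover, $\boldsymbol\mu_j-\mathbf o=\mathbf D+\alpha(\mathbf x_j-\bar{\mathbf x})$. The user equations give $\mathbf u_j-\mathbf u_j^0=r_j(\boldsymbol\mu_j-\mathbf o)$, so

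$$\boldsymbol\Delta=\bar r\mathbf D+\alpha\mathbf C,\qquad(1-\sigma\bar r)\boldsymbol\Delta=\alpha(\bar r\mathbf w+\mathbf C).\tag{7}$$

The variance identity gives

$$\mathrm{RD}=Q-\|\mathbf D\|^2-\alpha^2X^2,\qquad Q:=\sum_i\pi_i\|\mathbf c_i-\mathbf o\|^2=\varepsilon\mathbb E\|\mathbf c-\mathbf o\|^2+\alpha\mathbb E\|\mathbf x\|^2.\tag{8}$$

**The creator term.** Take the inner product of (6) with $2(\mathbf c_i-\mathbf o)$, sum over $i$, and subtract $Q$:

$$\begin{aligned}
Q&=\varepsilon\mathbb E\big[2(\mathbf c-\mathbf o)^\top(\tilde{\mathbf c}-\mathbf o)-\|\mathbf c-\mathbf o\|^2\big]+\alpha\mathbb E\big[2\mathbf x^\top(\mathbf y-\mathbf o)-\|\mathbf x\|^2\big]\\
&\le\varepsilon\mathbb E\|\tilde{\mathbf c}-\mathbf o\|^2+\alpha\big(\|\mathbf w\|^2+2XS-X^2\big).
\end{aligned}\tag{9}$$

Let $\hat{\mathbf c}\in\mathbb B$ be the mean of the $\mathbf c_i^0$ with weights proportional to $1-s_i$. Then $\mathbb E[s(\mathbf c^0-\mathbf o)]=(1-\bar s)(\mathbf o-\hat{\mathbf c})$. Define

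$$\boldsymbol\ell=\frac{1-\bar s}{1-\sigma\bar r}(\mathbf o-\hat{\mathbf c}).$$

The scalar factor lies in $(0,1]$, so $\mathbf o-\boldsymbol\ell\in\mathbb B$. Expanding $\tilde{\mathbf c}_i=\mathbf c_i^0+s_i\boldsymbol\Delta$ and using $s_i^2\le s_i$ and (7), we obtain

$$\varepsilon\mathbb E\|\tilde{\mathbf c}-\mathbf o\|^2\le\varepsilon V+2\varepsilon\alpha\,\boldsymbol\ell^\top(\bar r\mathbf w+\mathbf C)+\sigma\|\boldsymbol\Delta\|^2.\tag{10}$$

**The feedback term.** If $v>0$, then (7), completing the square and $(1-2\bar r)^2+4v=1$ give

$$\boldsymbol\Delta^\top(\mathbf D-\boldsymbol\Delta)=v\|\mathbf D\|^2+\alpha(1-2\bar r)\mathbf D^\top\mathbf C-\alpha^2\|\mathbf C\|^2\ge-\frac{\alpha^2\|\mathbf C\|^2}{4v}\ge-\frac{\alpha^2X^2}4.$$

If $v=0$, then all $r_j=0$ and $\boldsymbol\Delta=\mathbf 0$, so the final bound still holds. Since $\alpha\mathbf w=\mathbf D-\sigma\boldsymbol\Delta$ and $0\le\sigma\le1$,

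$$\begin{aligned}
\|\mathbf D\|^2-\sigma\|\boldsymbol\Delta\|^2-\alpha^2\|\mathbf w\|^2&=2\sigma\boldsymbol\Delta^\top\mathbf D-\sigma(1+\sigma)\|\boldsymbol\Delta\|^2\\
&\ge2\sigma\boldsymbol\Delta^\top(\mathbf D-\boldsymbol\Delta)\ge-\frac{\alpha^2X^2}2.
\end{aligned}\tag{11}$$

**Combining the estimates.** Put $T=\sqrt v\,\|\boldsymbol\ell\|$, so that $\boldsymbol\ell^\top\mathbf C\le TX$. Equations (8)–(11) yield

$$\begin{aligned}
\frac{\mathrm{RD}-\varepsilon V}\alpha&\le\varepsilon\|\mathbf w\|^2+2\varepsilon\bar r\,\boldsymbol\ell^\top\mathbf w+2X(S+\varepsilon T)-\Big(1+\frac\alpha2\Big)X^2\\
&\le\varepsilon\|\mathbf w+\bar r\boldsymbol\ell\|^2+\frac{2(1+\varepsilon^2)}{3-\varepsilon}(S^2+T^2).
\end{aligned}\tag{12}$$

The second line maximizes over $X$ and uses $(S+\varepsilon T)^2\le(1+\varepsilon^2)(S^2+T^2)$.

The unit-ball constraints give $\|\bar{\mathbf y}\|^2\le1-S^2$ and

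$$\|\mathbf o-\bar r\boldsymbol\ell\|^2=(1-\bar r)\|\mathbf o\|^2+\bar r\|\mathbf o-\boldsymbol\ell\|^2-v\|\boldsymbol\ell\|^2\le1-T^2.$$

Hence $\|\mathbf w+\bar r\boldsymbol\ell\|^2=\|\bar{\mathbf y}-(\mathbf o-\bar r\boldsymbol\ell)\|^2\le4-2(S^2+T^2)$. Substituting in (12),

$$\frac{\mathrm{RD}-\varepsilon V}\alpha\le4\varepsilon-\frac{2(2\varepsilon-1)(1-\varepsilon)}{3-\varepsilon}(S^2+T^2)\le4\varepsilon.\qquad\square$$

## B Construction and Convergence

### B.1 Users and creators

Fix a threshold program and an accuracy parameter $\iota\in(0,1)$, which will be a small absolute multiple of $\delta$. All speeds are one and all $r_j=0$.

For each gate $k$, there is a responsive creator $R_k$ and an unresponsive *twin* $F_k$, with $R_k$ having the smaller index. There are also one unresponsive *sink* and $N_0=\lceil K/\iota\rceil$ unresponsive *background* creators. The users are:

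- one *tester* for each non-output gate, and $\lceil K^2/(\iota|\mathcal O|)\rceil$ identical testers for each output gate;
- one *resident* for each gate;
- one *wire* $l\to k$ for each $1\le l<k\le K$;
- one *balancer*.

This determines $M$ and $N$. Put

$$W=\max_k\sum_{l=0}^{k-1}|w_{kl}|,\qquad\zeta=\frac1{2M(1+W)}\le\frac12.$$

We call coordinate 1 of $\mathbb R^8$ the *level*, and write $\mathbf e_1,\mathbf e_8$ for the first and last basis vectors. Define $\mathbf g_{kl}\in\mathbb Z^4$ by the polynomial identity

$$\mathbf g_{kl}^\top(y,y^2,y^3,y^4)=k^2l^2-(y-k)^2(y-l)^2.\tag{13}$$

**User vectors.** Let $\mathbf q_k=(\mathbf g_{kk},1,k)\in\mathbb R^6$. For $0\le l<k$, let $\mathbf q_{kl}\in\mathbb R^6$ begin with $\mathbf g_{kl}$ if $l\ge1$, and with $\mathbf g_{kk}$ if $l=0$. Choose its last two entries so that

$$\mathbf q_k^\top(\mathbf q_{kl}-\mathbf q_k)=\frac MNw_{kl}\|\mathbf q_k\|^2\qquad\text{and, if }l\ge1,\qquad\mathbf q_l^\top(\mathbf q_{kl}-\mathbf q_l)=0.\tag{14}$$

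For $l\ge1$, these equations have a unique rational solution because $(1,k)$ and $(1,l)$ are independent. For $l=0$, set the last entry to zero and solve for the other.

Let $\vartheta=\zeta/(2\max\|\mathbf q\|_1)\le1$, where the maximum is over all these vectors. The testers of gate $k$, the wire $l\to k$ and the resident of gate $k$ receive the respective *unscaled vectors*

$$\mathbf v_k=(0,\vartheta\mathbf q_k,0),\qquad\mathbf v_{kl}=(1,\vartheta\mathbf q_{kl},0),\qquad\mathbf v_{k0}=(1,\vartheta\mathbf q_{k0},0).$$

If $\mathbf v,\mathbf v'$ are convex combinations of these vectors and $\mathbf e_1$, then

$$|\mathbf v^\top\mathbf v'-\operatorname{level}(\mathbf v)\operatorname{level}(\mathbf v')|\le\zeta/2.\tag{15}$$

Choose the balancer's unscaled vector so that the mean over all $M$ users is exactly $\mathbf e_1$. Every unscaled vector has norm at most $3M$ and eighth coordinate zero. Each user's anchor is its unscaled vector divided by $3M$. This scaling does not affect selections, so we compute scores with unscaled vectors.

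**Creator vectors.** Let $\mathbf P(y)=(0,y,y^2,y^3,y^4,0,0,0)$ and

$$\chi=\frac\iota{16(3K)^4},\qquad\theta_k=\chi\vartheta\Big(\frac\zeta{25M^2}\Big)^k.$$

Creator $R_k$ has response fraction $3M\theta_k\le\iota/8$. The anchors are specified by the following table.

| Creator | Site | $(1-s_i)\mathbf b_i$ |
|---|---|---|
| $R_k$ | $k$ | $\chi\mathbf P(k)-\theta_k(1-\zeta)\mathbf e_1-(1-\iota)\omega\mathbf e_8$ |
| $F_k$ | $k$ | $\chi\mathbf P(k)+\theta_k(\mathbf v_k-(1-\zeta)\mathbf e_1)+(1-\iota)\mathbf e_8$ |
| Sink | $3K$ | $\chi\mathbf P(3K)-(1-\iota)\omega\mathbf e_8$ |
| Background | $0$ | $\pm(1-\iota)\mathbf e_8$ |

Exactly $\lfloor N_0(1-\omega)/2\rfloor$ background creators have the plus sign. The $\chi$ term and the $\theta_k$ term each have norm at most $\iota/8$. Every table entry therefore has norm at most $1-3\iota/4\le1-s_i$, so all anchors lie in $\mathbb B$.

### B.2 Convergence at every rate

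Fix $\varepsilon$ and abbreviate $x_k=x_k(\tau)$. For an assignment $G$, let $\mathbf T_i(G)=(1-s_i)\mathbf b_i+s_i\mathbf m_i$, computed with all users at their anchors. For an unresponsive creator, this is its table entry. For $R_k$,

$$\mathbf T_{R_k}(G)=\chi\mathbf P(k)+\theta_k\big(\hat{\mathbf m}_k-(1-\zeta)\mathbf e_1\big)-(1-\iota)\omega\mathbf e_8,\qquad
\hat{\mathbf m}_k=\frac{(M\tau/N)\mathbf e_1+\sum\mathbf v}{M\tau/N+n_k}.\tag{16}$$

The sum runs over the unscaled vectors of the $n_k$ users assigned to $R_k$. At $\varepsilon=1$, we have $\hat{\mathbf m}_k=\mathbf e_1$.

Let $\mathcal A_0$ contain all assignments. Define nested subsets by adding the following requirements in order of index.

- $\mathcal A_1$: the balancer selects the sink, the testers and resident of gate $k$ select creators at site $k$, and each wire $l\to k$ selects a creator at site $l$ or $k$.
- $\mathcal A_2$: no resident or wire selects a twin.
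- $\mathcal A_{2k+1}$, for $1\le k\le K$: the testers of gate $k$ select $R_k$ if $x_k=1$, and $F_k$ otherwise.
- $\mathcal A_{2l+2}$, for $1\le l<K$: each wire $l\to k$ selects $R_k$ if $x_l=1$, and $R_l$ otherwise.

The last set, $\mathcal A_{2K+1}$, consists of a single assignment $G^*$.

**Lemma B.1 (Progress by one stage).** *Let $0\le p\le2K$. Suppose all users are at their anchors and each $\mathbf c_i$ lies in the convex hull of $\{\mathbf T_i(G):G\in\mathcal A_p\}$. Then the selected assignment belongs to $\mathcal A_{p+1}$. If $\varepsilon$ is not a breakpoint, all score comparisons that force this conclusion are strict.*

*Proof.* Because the sets are nested, it suffices by induction to prove the requirement added at each stage. Each estimate below is a linear inequality in the state of one responsive creator, or a norm bound on one creator. It therefore passes from the points $\mathbf T_i(G)$ to their convex hull.

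*Sites ($p=0$).* Ignoring coordinate 8, a creator at site $y$ is within $(3M+1)\theta_1\le4M\theta_1$ of $\chi\mathbf P(y)$. These offsets change any score difference by at most $24M^2\theta_1<\chi\vartheta$.

By (13), without the offsets, every user other than the balancer prefers its designated sites to all others by at least $\chi\vartheta$. The balancer's score without offsets is a constant plus $\chi\vartheta\sum(y-k)^2(y-l)^2$, summed over the designated sites of the other users. Each summand is at least $(2K)^4$ at $y=3K$ and at most $K^4$ for $0\le y\le K$. The balancer therefore selects the sink.

*Twins ($p=1$).* A resident or wire with vector $\mathbf v$ scores $R_k$ above $F_k$ by $\theta_k\mathbf v^\top(\hat{\mathbf m}_k-\mathbf v_k)$. Under $\mathcal A_1$, the vector $\hat{\mathbf m}_k$ is a convex combination of $\mathbf v_k$, resident and wire vectors, and $\mathbf e_1$, with positive weight on $\mathbf e_1$. By (15), each of these level-one vectors $\mathbf v'$ satisfies $\mathbf v^\top(\mathbf v'-\mathbf v_k)\ge1-\zeta>0$. The score difference is thus positive.

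*Testers ($p=2k$).* The users assigned to $R_k$ include its resident and exactly those incoming wires with $x_l=1$. Any others are testers of gate $k$ or outgoing wires. By (14), these others satisfy $\mathbf v_k^\top(\mathbf v-\mathbf v_k)=0$. Also $\mathbf v_k^\top(\mathbf e_1-\mathbf v_k)=-\|\mathbf v_k\|^2$. A tester therefore scores $R_k$ above $F_k$ by

$$\theta_k\mathbf v_k^\top(\hat{\mathbf m}_k-\mathbf v_k)=\frac{\theta_k\|\mathbf v_k\|^2}{\tau+Nn_k/M}\Big(w_{k0}+\sum_{l=1}^{k-1}w_{kl}x_l-\tau\Big).\tag{17}$$

The sign is the same for every $G\in\mathcal A_{2k}$. Ties go to $R_k$, so the selection agrees with (5). At $\varepsilon=1$, the difference is $-\theta_k\|\mathbf v_k\|^2<0$, in agreement with $x_k=0$.

*Wires ($p=2l+1$).* Consider the wire $l\to k$, and put $Z_i=\mathbf v_{kl}^\top(\hat{\mathbf m}_i-(1-\zeta)\mathbf e_1)$ for $i\in\{l,k\}$. Its two site scores are equal by (13), so it scores $R_l$ above $R_k$ by $\theta_lZ_l-\theta_kZ_k$. By (15),

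$$\big|Z_i-(\operatorname{level}(\hat{\mathbf m}_i)-1+\zeta)\big|\le\zeta/2.$$

Levels lie in $[0,1]$, so $|Z_k|\le1$.

If $x_l=0$, no tester is assigned to $R_l$. Then $\hat{\mathbf m}_l$ has level one, and $Z_l\ge\zeta/2$. If $x_l=1$, then $\tau\le W$ and at least one tester is assigned to $R_l$. The level is then at most $1-1/(MW+M)=1-2\zeta$, so $Z_l\le-\zeta/2$. Since $\theta_k<\theta_l\zeta/2$, the wire strictly prefers the required creator in both cases. □

### B.3 Equilibrium diversity

*Proof of Theorem 5.1.* From round 1 onward, all users are at their anchors, and $\mathbf c_i(t+1)=\mathbf T_i(G_t)$ for the assignment $G_t$ at round $t$. Lemma B.1 gives $G_t\in\mathcal A_p$ for all $t\ge p+1$. Hence $G_t=G^*$ for $t\ge2K+2$, and the state is constant from round $2K+3$. This state does not depend on the initialization. The rate $\varepsilon=1$ is not a breakpoint, so its score gap is positive.

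All implied constants below are absolute. The first seven coordinates of each equilibrium creator have norm at most $\iota/4$. There are $2K+1\le3\iota N$ non-background creators, and the mean background sign is within $2/N_0\le2\iota$ of $-\omega$. Therefore

$$\bar{\mathbf c}=-\omega\mathbf e_8+O(\iota),\qquad V_{\rm all}=1-\omega^2+O(\iota).$$

All but at most $3K^2\le3\iota M$ users are testers of output gates. A fraction $\varphi(\tau)$ of these testers select twins, located at $\mathbf e_8+O(\iota)$. The rest select creators at $-\omega\mathbf e_8+O(\iota)$. Thus

$$V_{\rm top}=(1+\omega)^2\varphi(\tau)+O(\iota),$$

and (2) gives item 3 with error $O(\iota)$.

For $\tau>W$, every bit is zero, so $\varphi=1$ and $G^*$ is constant. Differentiating the audience mean of $R_k$ at $\varepsilon=1$ gives a vector of norm at most $2n_kN/M$. Since $\sum_kn_k\le M$, the last term of (3) has absolute value at most

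$$\frac2N\sum_k2\cdot\frac\iota8\cdot\frac{2n_kN}M\le\iota.$$

It follows that

$$(\mathrm{RD}^*)'(1^-)=1-\omega^2-(1+\omega)^2+O(\iota)=-2\omega(1+\omega)+O(\iota).$$

Taking $\iota$ to be a sufficiently small rational multiple of $\delta$ proves items 1–4 and the size bounds. The derivative is negative because $\delta<\omega$, so the system is regular. Finally, the parameters are obtained from linear systems of size at most two and rational powers with exponent at most $K$. They have polynomial bit length and are computable in polynomial time. □

### B.4 Inertia and responsive users

*Proof of Proposition 5.2.* The new parameters are admissible because $s_i'\le s_i$ and $\beta\le1$. Rescale the states by $\mathbf u_j^\circ=\mathbf u_j/(1-r)$ and $\mathbf c_i^\circ=\mathbf c_i/\beta$, which preserves selections. Each rescaled agent moves at its own speed toward the target

$$\mathbf a_j+\frac{r\beta}{1-r}\boldsymbol\mu_j^\circ\qquad\text{or}\qquad(1-s_i)\mathbf b_i+s_i\mathbf m_i^\circ.$$

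Distance to a closed convex set is a convex function. The limit superior of an agent's distance to such a set is therefore at most that of its target.

Take $\nu\le1/2$. Let $U$ and $C$ be the limits superior of the largest rescaled user and creator norms, both of which are finite. Then $U\le1+\nu C$ and $C\le\max\{1,U\}$, so $C\le2$. Each rescaled user is consequently within $3\nu$ of its anchor after some time. If assignments eventually lie in $\mathcal A_p$, each rescaled creator is eventually within $4\nu$ of the convex hull in Lemma B.1.

The sets $\mathcal A_p$ are locally constant in $\varepsilon$ away from breakpoints, and each $\mathbf T_i(G)$ is continuous on $(0,1]$. By compactness, the strict comparisons of Lemma B.1 have a uniform positive margin on $J$. For sufficiently small $\nu$, they survive these perturbations. Induction on $p$ shows that every trajectory eventually keeps assignment $G^*$.

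The fixed-assignment contraction now gives a common limit. After rescaling, this limit is within $4\nu$ of the original equilibrium, agent by agent. It therefore selects $G^*$ and is an equilibrium of the new system. Its RD divided by $\beta^2$ differs from the original value by $O(\nu)$, which is at most $\delta'$ for small $\nu$. □

## C Prescribed Curves and Hardness

*Proof of Theorem 4.2.* On $(0,1)$, define the continuous function

$$\psi(\varepsilon)=\frac{f(\varepsilon)-\varepsilon(1-\omega^2)}{(1+\omega)^2\varepsilon(1-\varepsilon)}\in[0,1].$$

Fix a rational $0<\delta_0<\min\{\delta/5,\omega/2\}$. By uniform continuity, there are rational rates $\delta_0=\varepsilon_1<\dots<\varepsilon_n=1-\delta_0$, an integer $L$, and values $\varphi_i\in\{0,1/L,\dots,1\}$ such that $|\psi-\varphi_i|\le\delta_0$ on $(\varepsilon_{i-1},\varepsilon_i]$ for $i\ge2$. Set $\varepsilon_0=0$ and $\varphi_1=0$, and let $\tau_i$ be the odds of $\varepsilon_i$.

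Use gates $x_i=\mathbf 1\{\tau\le\tau_i\}$ for $1\le i\le n$. With $x_0=0$, the difference $x_i-x_{i-1}$ indicates $\tau\in(\tau_{i-1},\tau_i]$. Add the output gates

$$x_{n+q}=\mathbf 1\Big\{\tau\le\tau_n\sum_{i:\varphi_i<q/L}(x_i-x_{i-1})\Big\},\qquad q=1,\dots,L.$$

On interval $i$, exactly $L\varphi_i$ output bits are zero, so the program has value $\varphi_i$.

The factor $(1+\omega)^2\varepsilon(1-\varepsilon)$ is always at most one, and it is at most $4\delta_0$ outside $(\varepsilon_1,\varepsilon_n]$. Theorem 5.1 with accuracy $\delta_0$ therefore gives a uniform error of at most $5\delta_0<\delta$. □

*Proof of Corollary 4.3.* Theorem 4.1 gives $0\le I(\varepsilon)\le4\varepsilon(1-\varepsilon)$, and limits preserve these inequalities. Conversely, apply Theorem 4.2 with $\omega=1$. Since $f(1)=0$, the resulting system has $\mathrm{RD}^*(1)\le\delta$. Both its gain and its improvement curve are then within $2\delta$ of $f$. □

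*Proof of Theorem 4.4.* Begin with the gates

$$x_k=\mathbf 1\Big\{\tau\le1+\delta\Big(1-2^{-k}-\sum_{l=1}^{k-1}2^{-l}x_l\Big)\Big\},\qquad k=1,\dots,n.$$

For $\tau\in(1,1+\delta]$, they compute the first $n$ binary digits of $(1+\delta-\tau)/\delta\in[0,1)$. Every string in $\{0,1\}^n$ thus occurs on a subinterval. Throughout this window,

$$4\varepsilon(1-\varepsilon)=1-\Big(\frac{\tau-1}{\tau+1}\Big)^2\ge1-\frac\delta4.$$

We apply Theorem 5.1 with $\omega=1$ and accuracy $\delta/4$, which gives $\mathrm{RD}^*(1)\le\delta/4$. Any rate with $\varphi=0$ is poor. Any rate in the window with $\varphi=1$ has $\mathrm{RD}^*\ge1-\delta/2$ and is good.

For (a), take $K=n$ and $\mathcal O=\{n\}$. The value $\varphi=1-x_n$ alternates across the $2^n$ subintervals.

For (b), we reduce from satisfiability. Let $\Phi$ be a Boolean formula in $n$ variables, and put $B=8/\delta$. For $0<\tau\le B$, the gate $\mathbf 1\{\tau\le B(1-x-x')\}$ computes the NOR of two earlier bits, which may coincide. Append a polynomial-size NOR circuit for $\neg\Phi(x_1,\dots,x_n)$, and make its last gate the only output. Then

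$$\varphi(\tau)=\Phi(x_1(\tau),\dots,x_n(\tau))\qquad(0<\tau\le B).$$

For $\tau>B$, we have $4\varepsilon(1-\varepsilon)\le4/B=\delta/2$, so the rate is poor whatever the program computes.

If $\Phi$ is satisfiable, some rate in the window is good. If it is unsatisfiable, every rate is poor. The system is computable in polynomial time, which proves NP-hardness. Finally, any rational rate that is not poor has $\tau\le B$ and $\varphi(\tau)=1$. Evaluating its first $n$ gates yields a satisfying assignment in polynomial time. □
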